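\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\dt}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator*{\esssup}{esssup}

\begin{document}
\title{Time-Consistent Portfolio Selection for CRRA Rank-Dependent Utilities beyond Deterministic Strategies}
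\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the open-loop strict equilibria of an agent with CRRA rank-dependent utility in a possibly incomplete market with constant coefficients. Wei, Xia and Zhao classified the deterministic equilibria and asked whether there are others. We decide existence among all adapted strategies that satisfy an exponential moment condition. The probability weighting function is assumed to be time-invariant, to satisfy their standing assumption, and to be twice continuously differentiable outside a finite set. A strict equilibrium then exists if and only if either the weighting function is not concave, or it is the identity and the utility is strictly concave. In the first case there are bounded non-deterministic strict equilibria, even when no deterministic one exists, and they approximate every bounded strategy in $L^2$. In the second case Merton's strategy is the only one. For every other concave weighting function, the class does not contain even a weak equilibrium. The construction and the non-existence result extend to time-dependent weighting functions, under a common interval of strong convexity and a uniform concavity condition, respectively.
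\end{abstract}

\section{Introduction}

Expected utility (EU) is linear in probabilities, and observed choices often are not. The rank-dependent utility (RDU) of Quiggin (1982) accounts for this by passing tail probabilities through a weighting function $w$. Continuous-time portfolio selection for an RDU agent who can pre-commit is treated by Jin and Zhou (2008), Xia and Zhou (2016) and Xu (2016). The solution is in general time-inconsistent. An agent who cannot commit therefore looks for an intra-personal equilibrium in the sense of Strotz (1955). We use the open-loop form of this notion, which goes back to Hu, Jin and Zhou (2012, 2017).

Hu, Jin and Zhou (2021) construct RDU equilibria in a complete market from an ansatz for the terminal wealth. The work closest to ours is Wei, Xia and Zhao (2024), hereafter WXZ. For constant-relative-risk-aversion (CRRA) utilities and constant market coefficients, they determine all deterministic strict equilibrium strategies (DSESes). Their Theorem 3.4 is organized by the sign of the number
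\begin{equation}\label{eq:h}
h'(0)=-\int_0^1\Phi^{-1}(p)\,w'(1-p)\,\dt p,
\end{equation}
where $\Phi$ is the standard normal distribution function. There is no DSES if $h'(0)<0$, the zero strategy is the only one if $h'(0)>0$, and there is at most one if $h'(0)=0$. In their concluding remarks they leave open whether a non-deterministic equilibrium exists.

The journal version, Wei, Xia and Zhao (2026), adds convex constraints and again treats deterministic strategies. The classifications of Liang, Wang and Xia (2024) and Cheng, Liang, Wang and Xia (2025), for related preferences, also concern deterministic strategies. Liang, Xia and Yuan (2023) prove verification theorems for adapted strategies, but under a concavity condition that RDU generally fails.

This paper extends the classification of WXZ to adapted strategies. We work in a class $\Ac_0$, defined by an exponential moment condition, which contains all bounded and all deterministic strategies. Let $w$ satisfy the standing assumption of WXZ and be $C^2$ outside a finite set, and let $1-\gamma$ be the relative risk aversion. Theorem \ref{thm:main} gives the following alternatives.
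\begin{itemize}
\item If $w$ is not concave, then bounded non-deterministic strict equilibrium strategies (SESes) exist for every $\gamma\in\R$, whatever the sign of $h'(0)$. They approximate every bounded strategy in $L^2$. This case includes inverse-S-shaped functions for which there is no DSES.
\item If $w$ is concave and is not the identity, then $\Ac_0$ contains no equilibrium, strict or weak.
\item If $w$ is the identity, then Merton's strategy is the only SES in $\Ac_0$ when $\gamma<1$, and there is none when $\gamma\ge1$.
\end{itemize}

The existence proof builds on the first-order risk attitude of RDU (Segal and Spivak, 1990): a noise of size $\delta$ added to a sure amount can change the RDU by order $\delta$. WXZ use this in their Proposition 3.2 to support the zero strategy. When $h'(0)<0$, however, an equilibrium in $\Ac_0$ cannot have any atom in its terminal wealth (Proposition \ref{prop:atom}). We use singularities of the density instead. They are renewed infinitely often, so that at each time there is one at a rank where $w$ is convex. For non-existence, we show that at almost every time a short deviation is nearly independent of the rounded terminal wealth. A rearrangement argument then produces a gain, whose rate tends to infinity near the horizon.

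Section 2 sets up the model. Section 3 proves the classification. Section 4 treats time-dependent weighting functions and the choice among equilibria, and Section 5 concludes. The appendices contain two static estimates and the construction of the strategies.

\section{Problem Formulation}

\subsection{Financial Market and Trading Strategies}

The model is that of WXZ. Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $\{\Fc_t\}$. We write $\PP_t$ and $\E_t$ for regular conditional probability and expectation given $\Fc_t$. There are a bond with constant rate $r$ and $n\le d$ stocks with constant excess returns $\mu\in\R^n$ and volatility $\sigma\in\R^{n\times d}$, where $\sigma\sigma^\top$ is positive definite. Put $\theta=\sigma^\top(\sigma\sigma^\top)^{-1}\mu$. After a rotation of $W$, the range of $\sigma^\top$ is $\Hc=\R^n\times\{0\}$. Let $\ee=(1,0,\dots,0)^\top\in\Hc$.

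A strategy is a progressive process $\pi$ of proportions of wealth whose \emph{exposure} $a=\sigma^\top\pi$ satisfies $\int_0^T|a|^2\dt s<\infty$ a.s. The exposure takes values in $\Hc$ and determines $\pi$. Discounted wealth, started from $1$, equals $e^{L(t)}$, where
\[
L(t)=\int_0^t\Big(a^\top\theta-\frac12|a|^2\Big)\dt s+\int_0^ta^\top\dt W .
\]
We write $L=L(T)$. Let $\Ac_0$ be the set of strategies such that
\[
\E[e^{c\,\Xi}]<\infty\quad\text{for all }c>0,\qquad\text{where }\ \Xi=|L|+\Big(\int_0^T|a|^2\dt s\Big)^{1/2}.
\]
It contains every deterministic strategy and each set
\[
\Bc_K=\{\pi:\ |\sigma^\top\pi|\le K\},\qquad K>0 .
\]
Density in $\Bc_K$ always refers to the norm of $L^2(\dt t\otimes\dt\PP)$.

\subsection{Rank-Dependent Utility}

Fix $\gamma\in\R$. The utility function is $U(x)=x^\gamma/\gamma$ if $\gamma\ne0$, and $U(x)=\log x$ if $\gamma=0$. Put $u(y)=U(e^y)$, so that $u'(y)=e^{\gamma y}$. The following is the standing assumption of WXZ.

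\begin{assumption}\label{ass}
The function $w$ is a strictly increasing bijection of $[0,1]$ and is continuously differentiable on $(0,1)$. For some $C_w>0$ and $\alpha\in(-1,0)$, we have $w'(p)\le C_w[p^\alpha+(1-p)^\alpha]$ on $(0,1)$.
\end{assumption}

Let $\bar w(p)=1-w(1-p)$ and $g=\bar w'$. Fix $q\in(1,-1/\alpha)$, so that $g\in L^q(0,1)$, and define $m$ by $1/q+2/m=1$. For a random variable $Y$ with quantile function $Q_Y$, set
\[
V(Y)=\int_0^1u(Q_Y(p))\,g(p)\,\dt p .
\]
Let $V_t$ and $Q^t_Y$ be the same objects under $\PP_t$. With wealth $x$ at time $t$, the agent's RDU is
\[
J(t,x;\pi)=V_t\big(\log x+r(T-t)+L-L(t)\big).
\]
For $\kappa\in L^\infty(\Fc_t;\R^n)$, let $\pi^{t,\varepsilon,\kappa}=\pi+\kappa\one_{[t,t+\varepsilon)}$.

\begin{defn}\label{def}
A strategy $\pi\in\Ac_0$ is an \emph{SES} if, for all $t\in[0,T)$, $x>0$ and $\kappa\in L^\infty(\Fc_t;\R^n)$,
\[
\lim_{\varepsilon\downarrow0}\ \esssup_{\varepsilon_0\in(0,\varepsilon)}
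\frac{J(t,x;\pi^{t,\varepsilon_0,\kappa})-J(t,x;\pi)}{\varepsilon_0}<0
\quad\text{a.s. on }\{\kappa\ne0\}.
\]
It is a \emph{weak equilibrium strategy} if this holds with $\le$ in place of $<$.
\end{defn}

\begin{rem}
This is Definition 2.3 of WXZ. The quotient vanishes on $\{\kappa=0\}$, so strictness is read on $\{\kappa\neq0\}$, as in their proofs. The class $\Ac_0$ is stable under the perturbations, and its members are admissible in their sense by H\"older's inequality. The restriction to $\Ac_0$ therefore does not weaken our existence statements.
\end{rem}

Let $k=\sigma^\top\kappa$ and
\[
\xi_{t,\varepsilon}=\frac{W(t+\varepsilon)-W(t)}{\sqrt\varepsilon},\qquad
\zeta_{t,\varepsilon}=\xi_{t,\varepsilon}+\frac1{\sqrt\varepsilon}\int_t^{t+\varepsilon}(\theta-a)\,\dt s .
\]
The perturbation replaces $L$ by $L+\eta$, where $\eta=\sqrt\varepsilon\,k^\top\zeta_{t,\varepsilon}-\varepsilon|k|^2/2$. The numerator in Definition \ref{def} equals the positive factor $(xe^{r(T-t)-L(t)})^\gamma$ times
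\[
\Delta_t(\varepsilon,k)=V_t(L+\eta)-V_t(L),
\]
so it suffices to study $\Delta_t$. For $\pi\in\Ac_0$, the Cauchy--Schwarz inequality and Doob's inequality give
\begin{gather}
|\zeta_{t,\varepsilon}-\xi_{t,\varepsilon}|\le\Big(\int_t^{t+\varepsilon}|\theta-a|^2\dt s\Big)^{1/2}\le|\theta|\sqrt T+\Xi,\label{eq:drift}\\
\sup_{t\le T}\E_t[e^{c\,\Xi}]<\infty\quad\text{a.s., for every }c>0.\label{eq:doob}
\end{gather}
In particular, $\zeta_{t,\varepsilon}-\xi_{t,\varepsilon}\to0$ as $\varepsilon\downarrow0$, a.s. and with all moments.

\section{Adapted Strict Equilibrium Strategies}

We call $w$ \emph{strongly convex} on an interval if $w(p)-cp^2$ is convex there for some $c>0$. The first proposition shows that one such interval, however short, is enough for existence.

\begin{prop}\label{prop:exist}
Suppose that Assumption \ref{ass} holds and that $w$ is strongly convex on a non-empty open interval. Then, for every $K>0$, the non-deterministic SESes in $\Bc_K$ are dense in $\Bc_K$. The dense family can be chosen independently of $\gamma$, and to depend on $w$ only through the interval.
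\end{prop}

\begin{proof}
Let $I$ be the image of the interval under $p\mapsto1-p$. Then $\bar w(p)+cp^2$ is concave on $I$ for some $c>0$. Take $\pi$ from the dense family of Proposition \ref{prop:build}. Fix $t\in[0,T)$ and work under $\PP_t(\omega,\cdot)$, for $\omega$ outside a null set. Then $k\ne0$ is a constant vector, and all constants below may depend on $(t,\omega,k)$. We use the representation $e^L=x_*+\rho H$ of that proposition and put $y_*=\log x_*$.

We first check the hypotheses of Lemma \ref{lem:loss} for $L$ and $y_*$. The numbers $\PP_t(L<y_*)=\PP_t(H<0)$ and $\PP_t(L\le y_*)=\PP_t(H\le0)$ lie in $I$. The variable $-\log\rho$ is lognormal, so its density has bounded variation. By independence, on each event $\{\pm H>0\}$ the variable $\log|e^L-x_*|=\log\rho+\log|H|$ has a sub-probability density $f_\pm$ of bounded variation. Hence $L$ has the density
\[
f_\pm\big(\log|e^y-x_*|\big)\,\frac{e^y}{|e^y-x_*|}\qquad\text{on }\{\pm(y-y_*)>0\}.
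\]
On a half-line $\{\pm(y-y_*)>\ell\}$ with $\ell>0$, the argument of $f_\pm$ is monotone and the last factor is bounded and monotone. So the density has bounded variation there, and the lemma applies.

Next choose $H_0>0$ with $\PP_t(|H|\le H_0)\ge1/2$. Since $\log(-\log\rho)$ is a non-degenerate normal variable, for small $\delta$ we have
\begin{equation}\label{eq:mass}
\PP_t(|L-y_*|\le\delta)\ge\frac12\,\PP_t\Big(\rho\le\frac{x_*\delta}{2H_0}\Big)\ge\exp\big\{-C(\log\log\delta^{-1})^2\big\}.
\end{equation}

Let $s>t$ be as in Proposition \ref{prop:build}, and let $\varepsilon<s-t$. The Brownian bridge decomposition reads
\[
k^\top(W(t+\varepsilon)-W(t))=\frac{\varepsilon}{s-t}\,k^\top(W(s)-W(t))+\delta\xi,
\qquad \delta=|k|\Big(\varepsilon-\frac{\varepsilon^2}{s-t}\Big)^{1/2}.
\]
Here $\xi$ is standard normal and independent of $W(s)-W(t)$ and the increments after $s$. It is therefore independent of $L$. As $a$ is bounded, $\|\eta-\delta\xi\|_m=O(\varepsilon)$. By \eqref{eq:lip}, Lemma \ref{lem:loss} and \eqref{eq:mass}, there are $c_1>0$ and $\beta\in(0,1)$ such that
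\[
\Delta_t(\varepsilon,k)\le-c_1\delta\exp\big\{-2C(\log\log\delta^{-1})^2\big\}+O(\delta^{1+\beta}).
\]
The exponential factor decays more slowly than any power of $\delta$, and $\delta\sim|k|\sqrt\varepsilon$. Thus $\Delta_t(\varepsilon,k)/\varepsilon\to-\infty$. The null set does not depend on $\varepsilon$, so $\pi$ is an SES.

Finally take $t=0$. The variable $L$ is not constant, since $\PP(L\le y_*)\in(0,1)$. By \eqref{eq:mass} it has no bounded density. It is therefore not Gaussian, and $\pi$ is not a.e. equal to a deterministic strategy.
\end{proof}

The next proposition deals with concave weighting functions. It requires no continuity or Markov property of the strategy.

\begin{prop}\label{prop:none}
Suppose that Assumption \ref{ass} holds, that $w$ is concave, and that $w''<0$ on a set of positive Lebesgue measure. Then $\Ac_0$ contains no weak equilibrium strategy.
\end{prop}

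\begin{proof}
The function $g$ is non-decreasing, and $\{g'\ge c\}$ has measure at least $c$ for some $c>0$. Let $\pi\in\Ac_0$. Write $\xi$ and $\zeta$ for the first coordinates of $\xi_{t,\varepsilon}$ and $\zeta_{t,\varepsilon}$. With $c_\gamma=e^{-2|\gamma|}/8$, consider the cells
\[
C_i=\{ic_\gamma\sqrt\varepsilon\le L<(i+1)c_\gamma\sqrt\varepsilon\},\qquad i\in\mathbb Z .
\]
As in Lemma \ref{lem:gain}, call $C_i$ \emph{mixed} at time $t$ if $\PP_t(C_i\cap\{\pm\zeta>1/2\})>\PP_t(C_i)/4$ for both signs.

\emph{Step 1: most cells are mixed.} Let $p_*=1-\Phi(0.6)>0.27$, $N^\pm=\one_{\{\pm\xi>0.6\}}-p_*$ and $M_i(t)=\PP_t(C_i)$. Since $N^\pm$ is $\Fc_{t+\varepsilon}$-measurable, $\E_tN^\pm=0$ and $|N^\pm|\le1$, we have
\[
|\E_t[\one_{C_i}N^\pm]|^2=|\E_t[(M_i(t+\varepsilon)-M_i(t))N^\pm]|^2\le\E_t[M_i(t+\varepsilon)^2]-M_i(t)^2 .
\]
The expectation of the right side has integral at most $\varepsilon\PP(C_i)$ over $t\in[0,T-\varepsilon]$. Moreover, as $L$ is square-integrable,
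\[
\sum_i\sqrt{\PP(C_i)}\le\Big(\sum_i(1+\varepsilon i^2)\PP(C_i)\Big)^{1/2}\Big(\sum_i\frac1{1+\varepsilon i^2}\Big)^{1/2}=O(\varepsilon^{-1/4}).
\]
It follows that
\[
\E\int_0^{T-\varepsilon}\sum_i|\E_t[\one_{C_i}N^\pm]|\,\dt t\le\sqrt{T\varepsilon}\sum_i\sqrt{\PP(C_i)}=O(\varepsilon^{1/4}).
\]
This bound is summable along $\varepsilon_l=2^{-l}$. Along that sequence the integrand therefore tends to $0$ a.s., for every $t$ in a set $\mathcal T$ of full Lebesgue measure. A cell that is not mixed satisfies
\[
0.02\,\PP_t(C_i)\le|\E_t[\one_{C_i}N^+]|+|\E_t[\one_{C_i}N^-]|+\PP_t\big(C_i\cap\{|\zeta-\xi|>0.1\}\big).
\]
Sum over such cells and use \eqref{eq:drift}. For $t\in\mathcal T$, their total $\PP_t$-probability tends to $0$ a.s. as $l\to\infty$.

\emph{Step 2: a deviation gains near $T$.} Choose $t_j\in\mathcal T$ with $t_j\uparrow T$, and put $y_j=\E_{t_j}L$. By martingale convergence, $y_j\to L$ and $\E_{t_j}[(L-y_j)^2]\to0$ a.s. Fix $\ell\in(0,1/2]$. Almost surely, $\PP_{t_j}(|L-y_j|\le\ell)>1-c/2$ for all large $j$. For such $j$ and all large $l$, Step 1 allows us to apply Lemma \ref{lem:gain} under $\PP_{t_j}$ with $Y=L$, $y=y_j$ and $\delta=\sqrt{\varepsilon_l}$. For $k=\pm\ee$ we have $\eta=\pm\sqrt{\varepsilon}\,\zeta-\varepsilon/2$, and by \eqref{eq:lip} the last term changes $V_t$ by $O(\varepsilon)$. Hence
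\[
\liminf_{l\to\infty}\frac{\Delta_{t_j}(\varepsilon_l,\ee)+\Delta_{t_j}(\varepsilon_l,-\ee)}{\varepsilon_l}\ \ge\ \frac{c_2e^{\gamma y_j}}{\ell}-C(\omega).
\]
By \eqref{eq:drift} and \eqref{eq:doob}, the finite constant $C(\omega)$ can be taken independent of $j$ and $\ell$. As $\ell$ is arbitrary, the left side tends to $+\infty$ a.s. as $j\to\infty$. For a weak equilibrium strategy it would be non-positive a.s. for every $j$.
\end{proof}

The remaining case is EU, where the conclusion is the expected one. We include the proof, which follows the Lebesgue differentiation approach of Hu, Jin and Zhou (2017).

\begin{prop}\label{prop:eu}
Let $w(p)=p$. If $\Ac_0$ contains an SES, then $\gamma<1$, and any two SESes in $\Ac_0$ agree $\dt t\otimes\dt\PP$-a.e.
\end{prop}

\begin{proof}
Let $\pi\in\Ac_0$ be an SES. Put $M(t)=\E_t[e^{\gamma L}]$ and write $\dt M=M\psi^\top\dt W$. For constant $k\in\Hc$, Taylor's formula gives
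\[
\Delta_t(\varepsilon,k)=\E_t\Big[M(t+\varepsilon)\Big(\eta+\frac\gamma2\eta^2+O\big(|\eta|^3e^{|\gamma\eta|}\big)\Big)\Big].
\]
By It\^o's formula,
\[
\E_t[M(t+\varepsilon)\eta]=\E_t\int_t^{t+\varepsilon}M\Big(k^\top(\theta+\psi-a)-\frac12|k|^2\Big)\dt s .
\]
By \eqref{eq:drift} and the continuity of $M$, $\E_t[M(t+\varepsilon)\eta^2]/\varepsilon\to M(t)|k|^2$ in $L^1(\PP)$, boundedly in $t$. The remainder is $O(\varepsilon^{3/2})$ in $L^1(\PP)$. Since translations are continuous in $L^1$, we obtain
\[
\frac{\Delta_t(\varepsilon,k)}{\varepsilon}\longrightarrow M(t)\Big[k^\top(\theta+\psi(t)-a(t))-\frac{1-\gamma}2|k|^2\Big]
\]
in $L^1([0,T']\times\Omega)$ for each $T'<T$, and hence a.e. along a subsequence. So, for a.e. $(t,\omega)$, the bracket is negative for all non-zero rational $k\in\Hc$. Adding the inequalities for $k$ and $-k$ gives $\gamma<1$. Letting $k\to0$ shows that $a$ is the orthogonal projection of $\theta+\psi$ on $\Hc$.

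Let $\pi'\in\Ac_0$ be another SES, and let $X$ and $X'$ be the two discounted wealth processes. The relative drift of $MX'/X$ is $(a'-a)^\top(\theta+\psi-a)=0$. This positive local martingale is a supermartingale, so $\E[X(T)^{\gamma-1}(X'(T)-X(T))]\le0$. Adding the symmetric inequality gives
\[
\E\big[(X(T)^{\gamma-1}-X'(T)^{\gamma-1})(X'(T)-X(T))\big]\le0 .
\]
As $\gamma<1$, this forces $X(T)=X'(T)$. Then $\psi=\psi'$, and so $a=a'$, a.e.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{ass} holds and that $w$ is twice continuously differentiable on $(0,1)$ outside a finite set. Let $\gamma\in\R$.
\begin{description}
\item[(i)] If $w$ is not concave, then for every $K>0$ there are non-deterministic SESes in $\Bc_K$, and they are dense in $\Bc_K$.
\item[(ii)] If $w$ is concave and is not the identity, then $\Ac_0$ contains no weak equilibrium strategy, and hence no SES.
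\item[(iii)] If $w$ is the identity and $\gamma<1$, then $\pi=(1-\gamma)^{-1}(\sigma\sigma^\top)^{-1}\mu$ is the only SES in $\Ac_0$, up to $\dt t\otimes\dt\PP$-null sets.
\item[(iv)] If $w$ is the identity and $\gamma\ge1$, then $\Ac_0$ contains no SES.
\end{description}
\end{thm}

\begin{proof}
Recall that $w'$ is continuous on $(0,1)$. If $w$ is not concave, then $w''>0$ at some point outside the finite set. So $w$ is strongly convex near that point, and Proposition \ref{prop:exist} gives (i). If $w$ is concave and is not the identity, then $w''<0$ on some interval, and Proposition \ref{prop:none} gives (ii). The strategy in (iii) is that of Merton (1971), and it is an SES by WXZ (Theorem 3.4 and Example 3.6). The rest follows from Proposition \ref{prop:eu}.
\end{proof}

When $h'(0)<0$, the equilibria in (i) cannot be obtained by locking in a sure amount with positive probability, as a stop-loss rule does.

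\begin{prop}\label{prop:atom}
Suppose that Assumption \ref{ass} holds and $h'(0)<0$. If $\pi\in\Ac_0$ is a weak equilibrium strategy, then, for every $s<T$, the conditional law of $L$ given $\Fc_s$ is a.s. atomless.
\end{prop}

\begin{proof}
Otherwise $\PP(L=Y)>0$, where $Y$ is the value of $Q_L^s$ at some rational level. Let $s\le t_j\uparrow T$. On $\{L=Y\}$ we have $\PP_{t_j}(L\ne Y)\to0$ a.s. Fix $\beta\in(0,1/4)$, take $k=\ee$, and let $t=t_j$ satisfy $\PP_t(L\ne Y)<\beta$. For $p\in I_\beta=[2\beta,1-\beta]$,
\[
Q^t_L(p)=Y,\qquad Q^t_{L+\eta}(p)\ge Y+Q^t_\eta(p-\beta).
\]
By \eqref{eq:drift}, $Q^t_\eta/\sqrt\varepsilon\to\Phi^{-1}$ uniformly on compact subsets of $(0,1)$. Using \eqref{eq:quant} outside $I_\beta$, we get
\[
\liminf_{\varepsilon\downarrow0}\frac{\Delta_t(\varepsilon,\ee)}{\sqrt\varepsilon}\ge e^{\gamma Y}\int_{I_\beta}\Phi^{-1}(p-\beta)g(p)\,\dt p-C(\omega)\|g\one_{I_\beta^c}\|_q .
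\]
By \eqref{eq:doob}, $C(\omega)$ does not depend on $j$ or $\beta$. As $\beta\downarrow0$, the right side tends to $-e^{\gamma Y}h'(0)>0$, by \eqref{eq:h} and dominated convergence. So the equilibrium condition fails with positive probability at some $t_j$.
\end{proof}

\begin{example}
Let $w(p)=\Phi((\Phi^{-1}(p)+\nu_0)/\lambda)$ with $\lambda>0$ and $\nu_0\in\R$. By Example 3.6 of WXZ, Assumption \ref{ass} holds and $h'(0)=-\nu_0$. The sign of $w''(\Phi(z))$ is that of $(\lambda^2-1)z-\nu_0$. For $\nu_0>0$ there is no DSES, and Theorem \ref{thm:main} divides this case in two. If $\lambda\ne1$, there are infinitely many bounded SESes. If $\lambda=1$, there is no weak equilibrium strategy in $\Ac_0$. For $\nu_0<0$, where $0$ is the only DSES, assertion (i) applies for every $\lambda$.
\end{example}

\section{Time-Dependent Probability Weighting Functions}

Now let the agent at time $t$ use a weighting function $w(t,\cdot)$, and define $V_t$, $J$ and the equilibria accordingly. WXZ study the DSESes of this model for $\gamma\le0$. The next theorem allows every $\gamma$.

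\begin{thm}\label{thm:time}
Let $\gamma\in\R$, and let $w(t,\cdot)$ satisfy Assumption \ref{ass} for each $t\in[0,T)$.
\begin{description}
\item[(i)] Suppose that there is a non-empty open interval on which every $w(t,\cdot)$ is strongly convex, with a constant that may depend on $t$. Then, for every $K>0$, the non-deterministic SESes in $\Bc_K$ are dense in $\Bc_K$.
\item[(ii)] Suppose that there are $T'<T$ and $c>0$ such that, for all $t\in[T',T)$, the function $w(t,\cdot)$ is concave and $\{p:w_{pp}(t,p)\le-c\}$ has measure at least $c$. Suppose also that $C_w$ and $\alpha$ can be chosen independently of $t\in[T',T)$. Then $\Ac_0$ contains no weak equilibrium strategy.
\end{description}
\end{thm}

\begin{proof}
The family in Proposition \ref{prop:exist} depends on the weighting function only through the interval, and the equilibrium condition is verified separately for each $t$. This gives (i). In the proof of Proposition \ref{prop:none}, Step 1 does not involve $w$. The constants in Step 2 involve it only through $c$, $q$ and an upper bound for $\|g\|_q$, which are uniform in $t\ge T'$. This gives (ii).
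\end{proof}

WXZ propose to select, among the DSESes, one that maximizes the initial RDU. Among bounded adapted SESes this criterion gives the pre-commitment value.

\begin{cor}
Under the conditions of Theorem \ref{thm:time}(i), for all $K>0$ and $x>0$,
\[
\sup\{J(0,x;\pi):\ \pi\in\Bc_K\text{ is an SES}\}=\sup\{J(0,x;\pi):\ \pi\in\Bc_K\}.
\]
\end{cor}

\begin{proof}
On $\Bc_K$ each exponential moment of $L$ is uniformly bounded. So $L^2$-convergence of strategies implies $L^m$-convergence of $L$. By \eqref{eq:lip}, $J(0,x;\cdot)$ is continuous on $\Bc_K$, and Theorem \ref{thm:time}(i) applies.
\end{proof}

\begin{example}
In their Section 4.3, WXZ consider $w(t,p)=\Phi((\Phi^{-1}(p)-\beta\sqrt{T-t})/\lambda)$ with $\beta,\lambda>0$. The sign of $w_{pp}(t,\Phi(z))$ is that of $(\lambda^2-1)z+\beta\sqrt{T-t}$. Hence Theorem \ref{thm:time}(i) applies, with the interval $(1/2,3/4)$ if $\lambda\ge1$ and $(1/4,1/2)$ if $\lambda<1$.
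\end{example}

\section{Concluding Remarks}

For the weighting functions of Theorem \ref{thm:main}, we have determined exactly when $\Ac_0$ contains an SES, and when that SES is unique. This answers the question of WXZ on non-deterministic equilibria. It also shows that, for non-concave $w$ of this kind, their uniqueness and non-existence statements depend on the restriction to deterministic strategies.

Assumption \ref{ass} alone admits two kinds of irregular functions that we do not cover. These are the non-concave functions that are strongly convex on no interval, and the concave ones whose derivative is singular and non-constant. We also make no claim about admissible strategies outside $\Ac_0$. Finally, in our equilibria the range of $\varepsilon$ on which a deviation loses depends on $(t,\omega,\kappa)$, as Definition \ref{def} permits. It would be interesting to know whether a uniform version of the definition restores uniqueness.

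\appendix

\section{Functional $V$}

In this appendix Assumption \ref{ass} holds, and the random variables $Y,Y',\zeta$ have exponential moments of all orders. The quantile coupling is optimal on the line, so $\|Q_Y-Q_{Y'}\|_p\le\|Y-Y'\|_p$ for $p\ge1$. Also, $|u(y)-u(y')|\le(e^{\gamma y}+e^{\gamma y'})|y-y'|$. H\"older's inequality then gives
\begin{align}
\|u(Q_Y)-u(Q_{Y'})\|_{m/2}&\le\big(\|e^{\gamma Y}\|_m+\|e^{\gamma Y'}\|_m\big)\|Y-Y'\|_m,\label{eq:quant}\\
|V(Y)-V(Y')|&\le\|g\|_q\big(\|e^{\gamma Y}\|_m+\|e^{\gamma Y'}\|_m\big)\|Y-Y'\|_m.\label{eq:lip}
\end{align}

\begin{lem}\label{lem:loss}
Let $\bar w(p)+cp^2$ be concave on an open interval $I\subset(0,1)$, where $c>0$. Suppose that $\PP(Y<y_*)$ and $\PP(Y\le y_*)$ lie in $I$. Suppose also that, for each $\ell>0$, the law of $Y$ restricted to $\{|y-y_*|>\ell\}$ has a density of bounded variation. Let $\xi$ be standard normal and independent of $Y$. Then there are $c_1>0$ and $\beta\in(0,1)$ such that, as $\delta\downarrow0$,
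\[
V(Y+\delta\xi)-V(Y)\le-c_1\delta\,\PP(|Y-y_*|\le\delta)^2+O(\delta^{1+\beta}).
\]
\end{lem}

\begin{proof}
Let $F$ be the distribution function of $Y$, and let $F_\delta(y)=\E F(y-\delta\xi)$. By Fubini's theorem,
\begin{equation}\label{eq:cdf}
V(Y+\delta\xi)-V(Y)=\int_\R e^{\gamma y}\big[\bar w(F(y))-\bar w(F_\delta(y))\big]\dt y .
\end{equation}
Choose $\ell>0$ with $F(y_*\pm2\ell)\in I$, and let $O=[y_*-\ell,y_*+\ell]$.

\emph{The integral outside $O$.} Write $F=F^1+F^2$, where $F^1$ comes from the mass in $\{|y-y_*|>\ell/2\}$. Its density has bounded variation, so
\[
\int_\R|F^1(y+z)+F^1(y-z)-2F^1(y)|\,\dt y\le Cz^2 .
\]
For $y\notin O$, we have $|\E F^2(y-\delta\xi)-F^2(y)|\le\PP(\delta|\xi|\ge|y-y_*|-\ell/2)$. By the symmetry of $\xi$ and Chebyshev's inequality, $\int_{O^c}|F_\delta-F|\,\dt y=O(\delta^2)$.

Let $\Sigma$ be the region of the $(y,p)$-plane between the graphs of $F$ and $F_\delta$, and fix $q_1\in(1,q)$. Integrating first in $y$ and arguing as for \eqref{eq:lip}, we get
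\[
\iint_\Sigma\big(e^{\gamma y}g(p)\big)^{q_1}\dt y\,\dt p\le\int_0^1\big(e^{q_1\gamma Q_Y}+e^{q_1\gamma Q_{Y+\delta\xi}}\big)|Q_{Y+\delta\xi}-Q_Y|\,g^{q_1}\dt p=O(\delta).
\]
The part of \eqref{eq:cdf} outside $O$ is bounded by the integral of $e^{\gamma y}g(p)$ over a subset of $\Sigma$ of area $O(\delta^2)$. By H\"older's inequality it is $O(\delta^{2(1-1/q_1)}\delta^{1/q_1})=O(\delta^{1+\beta})$, with $\beta=1-1/q_1$.

\emph{The integral over $O$.} Let $\hat\xi=\xi\one_{\{\delta|\xi|\le\ell\}}$. For $y\in O$, the variable $F(y-\delta\hat\xi)$ takes values in a fixed compact subinterval of $I$. Its mean is $F_\delta(y)+O(\delta^2)$, uniformly in $y$. Jensen's inequality gives
\[
\bar w(F_\delta(y))\ge\E\,\bar w(F(y-\delta\hat\xi))+c\operatorname{Var}F(y-\delta\hat\xi)-O(\delta^2).
\]
Consider the bounded function
\[
\Psi(z)=\int_Oe^{\gamma y}\bar w(F(y-z))\,\dt y=e^{\gamma z}\int_{y_*-\ell-z}^{y_*+\ell-z}e^{\gamma y}\bar w(F(y))\,\dt y .
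\]
It has a Lipschitz derivative near $0$, because $\bar w\circ F$ is Lipschitz near $y_*\pm\ell$. As $\E\hat\xi=0$, we have $\E\Psi(\delta\hat\xi)-\Psi(0)=O(\delta^2)$. The part of \eqref{eq:cdf} over $O$ is therefore at most
\[
-c\int_Oe^{\gamma y}\operatorname{Var}F(y-\delta\hat\xi)\,\dt y+O(\delta^2).
\]
If $|y-y_*|\le\delta$, the values of $F(y-\delta\hat\xi)$ on $\{\hat\xi\le-3\}$ exceed those on $\{\hat\xi\ge3\}$ by at least $\PP(|Y-y_*|\le\delta)$. For small $\delta$, the variance is thus at least a fixed positive multiple of $\PP(|Y-y_*|\le\delta)^2$. Integrating over these $y$ completes the proof.
\end{proof}

The second estimate allows the noise to depend on $Y$.

\begin{lem}\label{lem:gain}
Let $g$ be non-decreasing, and let $E=\{g'\ge c\}$ have Lebesgue measure $|E|\ge c>0$. Let $0<\delta\le\ell\le1/2$, $y\in\R$ and $c_\gamma=e^{-2|\gamma|}/8$. Call the cell $C_i=\{ic_\gamma\delta\le Y<(i+1)c_\gamma\delta\}$ mixed if $\PP(C_i\cap\{\pm\zeta>1/2\})>\PP(C_i)/4$ for both signs. Suppose that the mixed cells that meet $\{|Y-y|\le\ell\}$ have total probability at least $1-c/2$. Then
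\[
V(Y+\delta\zeta)+V(Y-\delta\zeta)-2V(Y)\ge\delta^2\Big(\frac{c_2e^{\gamma y}}\ell-|\gamma|\,\|g\|_q\big\|\zeta^2e^{\gamma Y+|\gamma\zeta|}\big\|_{m/2}\Big),
\]
where $c_2>0$ depends only on $c$ and $\gamma$.
\end{lem}

\begin{proof}
Let $\mathcal S$ index the mixed cells that meet $\{|Y-y|\le\ell\}$. It has at most $3\ell/(c_\gamma\delta)$ elements, and $|Y-y|\le1$ on these cells. After enlarging the probability space, take a uniform variable $R$ with $Y=Q_Y(R)$. Given $C_i$, it is uniform on an interval $I_i$ of length $\PP(C_i)$, and these intervals do not overlap.

Define $R^\pm$ as follows. Given $C_i$ with $i\in\mathcal S$, let $R^\pm$ be uniform on $I_i$ and comonotone with $\pm e^{\gamma Y}\zeta$. On the other cells let $R^\pm=R$. Both variables are uniform on $(0,1)$. Since $g$ is non-decreasing, the Hardy--Littlewood inequality gives $V(Y\pm\delta\zeta)\ge\E[u(Y\pm\delta\zeta)g(R^\pm)]$. Expand $u$ to first order at $Y$. By H\"older's inequality, the two remainders account for the negative term in the statement. What is left is $\sum_{i\in\mathcal S}(T_i+\delta T_i')$, where
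\begin{align*}
T_i&=\E\big[u(Y)\big(g(R^+)+g(R^-)-2g(R)\big)\one_{C_i}\big],\\
T_i'&=\E\big[e^{\gamma Y}\zeta\big(g(R^+)-g(R^-)\big)\one_{C_i}\big].
\end{align*}

Let $p_i$ be the midpoint of $I_i$, let $\omega_i=\int_{I_i}|g(p)-g(p_i)|\,\dt p$, and put $b=e^{\gamma y-|\gamma|}$. On $C_i$, the variable $u(Y)$ stays within $\frac12c_\gamma\delta e^{\gamma y+|\gamma|}=b\delta/16$ of a constant. The variables $R,R^+,R^-$ have the same law there, so this constant does not contribute to $T_i$. Hence $|T_i|\le(b\delta/16)\cdot4\omega_i=b\delta\omega_i/4$.

Let $Q$ be the quantile function of $e^{\gamma Y}\zeta$ given $C_i$. Let $g_i$ be the restriction of $g$ to $I_i$, reparametrized affinely by $(0,1)$, and put $D(v)=g_i(v)-g_i(1-v)$. Then
\[
T_i'=|I_i|\int_{1/2}^1\big(Q(v)-Q(1-v)\big)D(v)\,\dt v,\qquad \omega_i=|I_i|\int_{1/2}^1D(v)\,\dt v .
\]
Both factors in the first integrand are non-negative, and $D$ is non-decreasing. As the cell is mixed, $Q(v)-Q(1-v)\ge b$ for $v\ge3/4$. Thus $T_i'\ge b\omega_i/2$, and $T_i+\delta T_i'\ge b\delta\omega_i/4$.

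Finally, $|g(p)-g(p_i)|$ is at least $c$ times the measure of the part of $E$ between $p$ and $p_i$. Integrating over $p\in E\cap I_i$ gives $\omega_i\ge c|E\cap I_i|^2/4$. Since $\sum_{i\in\mathcal S}|E\cap I_i|\ge c/2$, the Cauchy--Schwarz inequality yields $\sum_{i\in\mathcal S}\omega_i\ge c^3c_\gamma\delta/(48\ell)$. The claim follows with $c_2=c^3c_\gamma e^{-|\gamma|}/192$.
\end{proof}

\section{Construction of the Strategies}

This appendix proves the following statement, which does not involve the agent's preferences.

\begin{prop}\label{prop:build}
Let $K>0$ and let $I\subset(0,1)$ be a non-empty open interval. There is a dense family of strategies in $\Bc_K$ with the following property. For each $t\in[0,T)$ there is a deterministic $s\in(t,T)$ such that, a.s., under $\PP_t$:
\begin{description}
\item[(a)] $L$ is a function of $W(s)-W(t)$ and of the increments of $W$ after $s$;
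\item[(b)] $e^L=x_*+\rho H$, where $x_*>0$ is constant, $\rho\in(0,1)$ is independent of $H$, and $\log(-\log\rho)$ is a non-degenerate normal variable;
\item[(c)] $\PP_t(H<0)$ and $\PP_t(H\le0)$ belong to $I$.
\end{description}
\end{prop}

Adapted step processes are dense in $\Bc_K$, and their values can be approximated by Lipschitz functions of finitely many values of $W$. We may also change a strategy on a short final interval. It is therefore enough to approximate exposures of the form
\[
a^0(t)=f_l(W(v_1),\dots,W(v_l)),\qquad t\in[v_l,v_{l+1}),\quad 0\le l\le\bar l .
\]
Here $0=v_0<\dots<v_{\bar l+1}=T$, each $f_l$ is Lipschitz with values in $\{b\in\Hc:|b|\le K\}$, and $f_{\bar l}\equiv K\ee$. Fix such an $a^0$ and a point $p_0\in I$. Let $\QQ$ be the equivalent measure under which $W(t)+\theta t$ is a Brownian motion. The construction depends on a small parameter $\nu>0$. Constants $C$ do not depend on $\nu$, $j$ or $\omega$.

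\subsection{Returns That Are Revealed Slowly}

For $j\ge0$, set
\[
\tau_j=T(1-\nu)^j,\quad t_j=T-\tau_j,\quad s_j=t_{j+1}-\nu^2\tau_j,\quad
\ell_j=\nu^{1/4}\sqrt{\tau_j},\quad\bar\ell_j=\nu^{1/8}\sqrt{\tau_j}.
\]
Thus $t_j<s_j<t_{j+1}=t_j+\nu\tau_j$, and the intervals $[s_j,t_{j+1})$ have total length $\nu T$. Let
\[
Z_j=W(s_j)-W(t_j),\qquad Z_j'=\ee^\top(W(t_{j+1})-W(s_j)).
\]
Let $\hat Z_j$ be $Z_j$ with each coordinate clipped to $[-\ell_j,\ell_j]$, and let $\hat W(v)=\sum_{i:\,s_i\le v}\hat Z_i$. If $t_j\in[v_l,v_{l+1})$, define
\[
b_j=f_l(\hat W(v_1),\dots,\hat W(v_l)),\qquad
\Gamma_j=\exp\big\{b_j^\top\hat Z_j-\Lambda_j(b_j)\big\},
\]
where $\Lambda_j(b)=\log\E^\QQ[e^{b^\top\hat Z_j}]$. Then $b_j$ is a function of $Z_0,\dots,Z_{j-1}$, and $\E^\QQ_{t_j}\Gamma_j=1$. The $\hat Z_j$ are uniformly bounded, and they are independent and centered under $\PP$. Clipping is odd and $1$-Lipschitz, so $|\E^\QQ\hat Z_j|+\E^\QQ|\hat Z_j|^2\le C\nu\tau_j$. It follows that
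\begin{equation}\label{eq:cum}
|\Lambda_j(b)|+|\nabla\Lambda_j(b)|\le C\nu\tau_j\qquad\text{for }|b|\le K .
\end{equation}
As $\sum_j\nu\tau_j=T$, the series $Y_j=\sum_{i\ge j}\log\Gamma_i$ converges a.s. and in $L^2$.

\begin{lem}\label{lem:slow}
There is a constant $C_0$ with the following property. For all small $\nu$ and all $j$, there is a measurable function $y_j$ of $Z_0,\dots,Z_{j-1}$ such that, a.s.,
\[
|y_j|\le C_0,\qquad|\log\Gamma_j|\le C_0,\qquad\big|\PP_{s_j}(Y_j\le y_j\pm\bar\ell_j)-p_0\big|\le C_0\nu^{1/8}.
\]
\end{lem}

\begin{proof}
The bound on $\log\Gamma_j$ follows from \eqref{eq:cum}. Freeze $Z_0,\dots,Z_{j-1}$, and let $Y_j(z)$ be the function of $(Z_i)_{i>j}$ obtained by setting $Z_j=z$. Define $y_j$ as the $p_0$-quantile of $Y_j(0)$. Orthogonality of martingale differences and \eqref{eq:cum} give $\E|Y_j(0)|\le C$. Hence $|y_j|\le C$.

Replacing $z$ by $0$ changes $\log\Gamma_j$, and every $b_i$ with $i>j$, by at most $C\ell_j$. The same orthogonality and \eqref{eq:cum} give $\E|Y_j(z)-Y_j(0)|\le C\ell_j$. Therefore
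\begin{equation}\label{eq:shift}
\PP\big(|Y_j(z)-Y_j(0)|>\bar\ell_j\big)\le C\nu^{1/8}\qquad\text{for all }z .
\end{equation}

Let $i_0$ be the first $i>j$ with $t_i\ge v_{\bar l}$. Then $\tau_{i_0}\ge(1-\nu)(1-v_{\bar l}/T)\tau_j$. The variable $Y_j(0)$ is the sum of $S=K\sum_{i\ge i_0}\ee^\top\hat Z_i$ and a variable independent of $S$. The summands of $S$ are independent, centered and bounded by $K\ell_j$. For small $\nu$, $\operatorname{Var}S\ge\tau_j/C$. By the Berry--Esseen inequality, applied to the partial sums, the Kolmogorov distance between $S$ and the centered normal law of the same variance is at most $C\ell_j/\sqrt{\tau_j}$. Hence
\[
\PP\big(|Y_j(0)-y_j|\le2\bar\ell_j\big)\le C(\bar\ell_j+\ell_j)/\sqrt{\tau_j}\le C\nu^{1/8}.
\]
The numbers $\PP(Y_j(0)<y_j-2\bar\ell_j)$ and $\PP(Y_j(0)\le y_j+2\bar\ell_j)$ thus enclose $p_0$ and differ by at most $C\nu^{1/8}$. By \eqref{eq:shift}, they also enclose $\PP(Y_j(z)\le y_j\pm\bar\ell_j)$ up to an error $C\nu^{1/8}$, for every $z$.
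\end{proof}

\subsection{Proof of Proposition \ref{prop:build}}

On $[t_j,s_j)$ the agent trades as for the return $\Gamma_j$. On $[s_j,t_{j+1})$ the agent takes a bet that contracts all future outcomes, by a random factor $\rho_j$, towards a level known at time $t_j$. Such a contraction does not change the rank of that level. The device resembles the scaling of a cushion in constant proportion portfolio insurance (Black and Perold, 1992).

\emph{Step 1: the strategy.} Let $\beta_0=Ke^{-2C_0}$ and
\[
\rho_j=\exp\big\{-\exp(-\beta_0Z_j'-N_j)\big\},\qquad\bar\rho_j=\E^\QQ\rho_j .
\]
Since $\bar\rho_j\to1$ as $N_j\to\infty$, we can choose the constants $N_j$ so that
\begin{equation}\label{eq:chi}
\chi_j:=(1+e^{C_0})\sum_{i\ge j}(1-\bar\rho_i)\le\nu\bar\ell_j\qquad\text{for all }j .
\end{equation}
Define
\begin{gather*}
D_j=(1-\bar\rho_j)e^{y_j}+\bar\rho_j,\qquad A_j=\frac{(1-\rho_j)e^{y_j}}{D_j},\qquad M_j=\frac{\rho_j\Gamma_j}{D_j},\\
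S_j=\prod_{i<j}M_i,\qquad B_j=\sum_{i<j}S_iA_i,\\
X(t)=B_j+S_j\,\E_t^\QQ[A_j+M_j],\qquad t\in[t_j,t_{j+1}].
\end{gather*}
Here $B_j$ is the capital placed permanently in the bond by time $t_j$, and $S_j$ is the capital still in use. As $\E^\QQ_{t_j}[A_j+M_j]=1$, the process $X$ is a positive continuous $\QQ$-martingale on $[0,T)$ with $X(0)=1$.

Given $\Fc_{t_j}$, the variable $A_j+M_j$ is a Lipschitz function of $(Z_j,Z_j')$. Its gradient in $Z_j$ is $M_j\tilde b_j$, where $\tilde b_j\in\Hc$ is obtained from $b_j$ by setting to zero the coordinates in which $Z_j$ is clipped. Its derivative in $Z_j'$ has absolute value at most
\[
\beta_0|\Gamma_j-e^{y_j}|/D_j\le Ke^{-C_0}/D_j\le K(A_j+M_j).
\]
Differentiating the Gaussian conditional expectation and applying It\^o's formula, we get $\dt X=Xa^\top(\dt W+\theta\,\dt t)$ with $a\in\Hc$ and $|a|\le K$. Hence $X$ is the discounted wealth of a strategy $\pi\in\Bc_K$. In particular, it extends to a $\QQ$-martingale on $[0,T]$, and $X(T)=e^L$.

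The variable $L$ is a function of $(Z_i,Z_i')_{i\ge0}$. So (a) holds if $s$ is the first point of $\{t_i,s_i:i\ge0\}$ strictly after $t$.

\emph{Step 2: property (b).} Let $G_j=(X(T)-B_j)/S_j$. It is a function of $(A_i,M_i)_{i\ge j}$, and $G_j=A_j+M_jG_{j+1}$. For $t\in[t_j,t_{j+1})$ we write $e^L=x_*+\rho_jH$, where
\[
x_*=B_j+\frac{S_je^{y_j}}{D_j},\qquad H=\frac{S_j}{D_j}\big(\Gamma_jG_{j+1}-e^{y_j}\big).
\]
The variable $x_*$ is positive and $\Fc_{t_j}$-measurable. The variable $\rho_j$ depends only on the increments of $W$ over $[s_j,t_{j+1}]$, and $H$ depends only on the increments outside this interval. So they are independent under $\PP_t$. Since $t<t_{j+1}$, the variable $Z_j'$ is non-degenerate normal under $\PP_t$. This proves (b). It also shows that $H$ has the same law under $\PP_t$ as under $\PP_{t\wedge s_j}$.

\emph{Step 3: property (c).} Step 1 with all $\rho_i=1$ shows that $e^{Y_j}$ is the growth factor over $[t_j,T]$ of a strategy in $\Bc_K$. Thus $\E^\QQ_{t_j}e^{Y_j}=1=\E^\QQ_{t_j}G_j$. Dropping the terms $A_i$ gives $G_j\ge e^{Y_j}\Theta_j$, where
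\[
\Theta_j=\prod_{i\ge j}\frac{\rho_i}{1+e^{C_0}(1-\bar\rho_i)}\in[0,1].
\]
Under $\QQ$, the variable $\Theta_j$ is independent of $\Fc_{t_j}\vee\sigma(Z_i:i\ge0)$, and $\E^\QQ[1-\Theta_j]\le\chi_j$. Therefore
\[
\E^\QQ_{t_j}|G_j-e^{Y_j}|=2\,\E^\QQ_{t_j}(e^{Y_j}-G_j)^+\le2\chi_j .
\]
Let $\mathcal E_j=\exp\{-\theta^\top(W(T)-W(t_j))-|\theta|^2\tau_j/2\}$ be the conditional density of $\QQ$. By the Cauchy--Schwarz inequality and the bound on the exposures,
\[
\E_{t_j}|G_je^{-Y_j}-1|^{1/2}\le(2\chi_j)^{1/2}\big(\E_{t_j}[e^{-Y_j}/\mathcal E_j]\big)^{1/2}\le C\chi_j^{1/2}.
\]
For small $\nu$ we have $\bar\ell_j\le1$, and then $|\log x|\ge\bar\ell_j$ implies $|x-1|\ge\bar\ell_j/2$. Apply the last estimate at the index $j+1$. Markov's inequality and \eqref{eq:chi} give
\[
\PP_{s_j}\big(|\log G_{j+1}-Y_{j+1}|\ge\bar\ell_j\big)\le C\nu^{1/2}.
\]
The sign of $H$ is that of $Y_j-y_j+(\log G_{j+1}-Y_{j+1})$. By Lemma \ref{lem:slow},
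\[
p_0-C\nu^{1/8}\le\PP_{s_j}(H<0)\le\PP_{s_j}(H\le0)\le p_0+C\nu^{1/8}\quad\text{a.s.}
\]
These deterministic bounds persist under $\PP_{t\wedge s_j}$, and hence under $\PP_t$ by Step 2. For small $\nu$ they give (c), for all $t$ at once.

\emph{Step 4: approximation.} For $t\in[t_j,s_j)$, the computation in Step 1 gives
\[
a(t)=\phi(t)\,\frac{\E^\QQ_t[\Gamma_j\tilde b_j]}{\E^\QQ_t[\Gamma_j]},\qquad\phi(t)=\frac{\E^\QQ_t[S_{j+1}]}{X(t)}\in(0,1].
\]
Consequently,
\[
|a(t)-b_j|\le K(1-\phi(t))+Ke^{2C_0}\,\QQ(\hat Z_j\ne Z_j\mid\Fc_t).
\]
Since $S_{j+1}\ge\Theta_0\prod_{i\le j}\Gamma_i$, we have $\E^\QQ[(1-\phi(t))X(t)]=1-\E^\QQ S_{j+1}\le\chi_0$. Together with $\E^\QQ[1/X(t)]\le C$, this gives $\E^\QQ[1-\phi(t)]\le C\chi_0^{1/2}$. The clipping level is at least $\nu^{-1/4}$ standard deviations, so $\sup_j\QQ(\hat Z_j\ne Z_j)\to0$ as $\nu\downarrow0$. Thus $\E^\QQ|a(t)-b_j|\to0$, uniformly in $j$ and $t\in[t_j,s_j)$.

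Finally, with $\xi$ standard normal and $v<T$,
\[
\E|W(v)-\hat W(v)|^2\le2d\nu T+dT\,\E\big[\xi^2\one_{\{|\xi|>\nu^{-1/4}\}}\big]\longrightarrow0 .
\]
The $f_l$ are Lipschitz and the mesh is at most $\nu T$, so $\sum_jb_j\one_{[t_j,t_{j+1})}\to a^0$ in measure. The intervals $[s_j,t_{j+1})$ have total length $\nu T$, and $\QQ$ is equivalent to $\PP$. Hence $a\to a^0$ in $\dt t\otimes\dt\PP$-measure. By boundedness, the convergence holds in $L^2$. \qed

\begin{thebibliography}{99}
\bibitem{bp} F. Black and A. F. Perold (1992). Theory of constant proportion portfolio insurance. \emph{Journal of Economic Dynamics and Control} 16, 403--426.
\bibitem{clwx} W. Cheng, Z. Liang, S. Wang and J. Xia (2025). Equilibrium investment with random risk aversion: (non-)uniqueness, optimality, and comparative statics. arXiv:2512.00830.
\bibitem{hjz12} Y. Hu, H. Jin and X. Y. Zhou (2012). Time-inconsistent stochastic linear-quadratic control. \emph{SIAM Journal on Control and Optimization} 50, 1548--1572.
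\bibitem{hjz17} Y. Hu, H. Jin and X. Y. Zhou (2017). Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium. \emph{SIAM Journal on Control and Optimization} 55, 1261--1279.
\bibitem{hjz21} Y. Hu, H. Jin and X. Y. Zhou (2021). Consistent investment of sophisticated rank-dependent utility agents in continuous time. \emph{Mathematical Finance} 31, 1056--1095.
\bibitem{jz} H. Jin and X. Y. Zhou (2008). Behavioral portfolio selection in continuous time. \emph{Mathematical Finance} 18, 385--426.
\bibitem{lwx} Z. Liang, S. Wang and J. Xia (2024). An integral equation in portfolio selection with time-inconsistent preferences. arXiv:2412.02446.
\bibitem{lxy} Z. Liang, J. Xia and F. Yuan (2023). Dynamic portfolio selection for nonlinear law-dependent preferences. arXiv:2311.06745.
\bibitem{m} R. C. Merton (1971). Optimum consumption and portfolio rules in a continuous-time model. \emph{Journal of Economic Theory} 3, 373--413.
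\bibitem{q} J. Quiggin (1982). A theory of anticipated utility. \emph{Journal of Economic Behavior and Organization} 3, 323--343.
\bibitem{ss} U. Segal and A. Spivak (1990). First order versus second order risk aversion. \emph{Journal of Economic Theory} 51, 111--125.
\bibitem{s} R. H. Strotz (1955). Myopia and inconsistency in dynamic utility maximization. \emph{Review of Economic Studies} 23, 165--180.
\bibitem{wxz24} J. Wei, J. Xia and Q. Zhao (2024). Time-consistent portfolio selection for rank-dependent utilities in an incomplete market. arXiv:2409.19259.
\bibitem{wxz26} J. Wei, J. Xia and Q. Zhao (2026). Time-consistent portfolio selection for rank-dependent utilities in a constrained market. \emph{Mathematics of Operations Research}, doi:10.1287/moor.2024.0720.
\bibitem{xz} J. Xia and X. Y. Zhou (2016). Arrow--Debreu equilibria for rank-dependent utilities. \emph{Mathematical Finance} 26, 558--588.
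\bibitem{x} Z. Q. Xu (2016). A note on the quantile formulation. \emph{Mathematical Finance} 26, 589--601.
\end{thebibliography}

\end{document}
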